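# The Price of an Unknown Center in Distributed User-Level Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—User-level private mean estimation relies on the users' local averages lying within distance $\tau$ of an unknown center in $[-B,B]^d$. We ask how much of this advantage survives when each of $n$ users has at most $K$ possible conversations with the server, counting both directions and any shared randomness. We consider worst-case concentrated data, local privacy $\epsilon\le1$, and $B\gtrsim\tau\sqrt{\log d}$. Let $N=n\epsilon^2/d$ and $\Lambda=\log(4Bd/\tau)$. If $N\gtrsim\Lambda^2$ and $K+\log N$ is at most a small multiple of $d$, the minimax squared error is $\Theta(\tau^2d/(K+\log N))$. If $d\to\infty$, $N\ge d\Lambda$, $\log N=o(K)$, and $\limsup K/d<1$, it is $(1+o(1))\tau^2(d/K-1)$. The lower bound allows any number of rounds, and one-round algorithms attain it. We also show that Kashin's representation cannot replace a random rotation for such data.**

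## I. Introduction

User-level local differential privacy (LDP) protects a user's whole dataset from an untrusted server. Its cost falls when the users' local averages are concentrated, because the noise can then scale with the concentration radius $\tau$ instead of the domain size $B$. Girgis, Data, and Diggavi [1], building on [2], first estimate the range of the averages privately and then average within it. They state a squared error of $\tilde O(\tau^2d/(n\epsilon^2))$, which needs $n\epsilon^2\gtrsim d^2\log(Bd/\tau)$.

Their algorithm requires coordination: a shared random rotation, a report for every coordinate, and a second round. They suggest that Kashin's representation, which is deterministic, could replace the rotation. We study how far coordination can be reduced, measuring it by the number $K$ of conversations a user can have with the server.

**Our contributions:** We work with worst-case concentrated data and $B\gtrsim\tau\sqrt{\log d}$. The algorithms assume $\epsilon\le1$.

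- Theorem 1 is a lower bound for all interactive protocols. For $K\ll d$, error $O(\tau^2)$ requires $e^{\Omega(d)}$ users, although it is free when the center is known.
- Theorem 2 gives one-round algorithms without shared randomness. They match the lower bound in the regimes of Corollary 1, including the constant when $\log(n\epsilon^2/d)\ll K$ and there are as many users as [1] requires.
- With $\log_2d+O(1)$ bits, $O(d\epsilon^{-2}\log(Bd/\tau))$ users suffice for error $O(\tau^2)$. A message of $O(\log n)$ bits recovers the rate of [1] once $n\epsilon^2\gtrsim d\log^2(Bd/\tau)$.
- Theorem 3 rules out the suggested use of Kashin's representation.

**Related work:** User-level LDP mean estimation was developed further in [3]–[5], which give near-optimal rates for identically distributed users. The closest lower bounds concern a *known* ball. There, about $\log d$ bits of communication and shared randomness are needed by unbiased schemes [6], and about $\log d$ bits by private-coin schemes in which all users run the same randomizer [7]. See [8] for frequency estimation. An error bound for a known ball of radius $\tau$ cannot exceed $\tau^2$, whereas ours is larger by up to a factor of order $d/\log n$. Compression of nearby vectors is studied in [9]–[11]. The factor $d/k-1$ is familiar from keeping $k$ random coordinates [12], and splitting coordinates among similar users appears in [13]. We show that this factor is optimal among all nonlinear, biased, interactive protocols.

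Our lower bound uses the convex bisection behind Gromov's waist theorem [14] and the localization lemma [15]. We combine it with a duality argument that keeps track of barycenters, which gives the exact constant. The algorithms borrow square-wave measurements from [16], staggered modular reports from [17], and the uncertainty principle for random frames from [18].

**Paper organization:** Section II defines the problem, Section III presents the results and algorithms, and Section IV proves Theorems 1 and 2. The appendices contain the remaining proofs.

## II. Preliminaries and Problem Formulation

User $i\in[n]$ holds $\mathcal D_i\in\mathcal X^m$, where $\mathcal X=[-B,B]^d$. Let $y_i$ be the average of her samples. The server estimates $\bar y=\frac1n\sum_iy_i$. Norms are Euclidean unless marked, and $C$ denotes sufficiently large absolute constants.

**Definition 1** (Concentration [1], [2])**.** A dataset is $\tau$-concentrated if some $y_0\in\mathcal X$ satisfies $\|y_i-y_0\|\le\tau$ for all $i$.

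**Definition 2** ($K$-protocol)**.** The server exchanges messages with the users for finitely many rounds. All parties have private coins, and users may run different programs. The *conversation* $z_i$ is everything user $i$ sends or receives, including any shared randomness or clock she reads. Her messages depend only on her data, her coins, and her conversation so far. In a $K$-protocol, each $z_i$ has at most $K$ possible values.

For example, an $s$-bit shared seed and a $b$-bit message give $K=2^{s+b}$. The estimate $\hat x$ is a function of the server's view $Z=(\omega,z_1,\dots,z_n)$, where $\omega$ denotes its coins.

**Definition 3** (User-level LDP)**.** A protocol is user-level $\epsilon$-LDP if replacing one $\mathcal D_i$ in any dataset, concentrated or not, changes the probability of every event about $Z$ by a factor of at most $e^\epsilon$. The value $\epsilon=\infty$ imposes no constraint.

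We study
$$R_{K,\epsilon}=\inf_{\epsilon\text{-LDP }K\text{-protocols}}\ \sup_{\tau\text{-concentrated }\mathcal D}\ \mathbb E\|\hat x-\bar y\|^2 .$$
Throughout, $d\ge4$, $K\ge2$, and $B\ge\tau(1+\sqrt{2\log(8d)})$. We write
$$k=K-1,\qquad N=n\epsilon^2/d,\qquad\Lambda=\log(4Bd/\tau).$$

We use three known facts.

**(F1)** A standard Gaussian vector conditioned on a convex set of positive volume is a 1-Lipschitz image of a standard Gaussian [19]. Such a vector $X$ therefore has $\operatorname{Cov}X\preceq I$, and $\mathbb Ee^{t(f(X)-\mathbb Ef(X))}\le e^{t^2/2}$ for every 1-Lipschitz $f$.

**(F2)** If $e^{-\epsilon}\le dP/dP'\le e^\epsilon$, then $\mathrm{KL}(P\|P')\le\epsilon^2/2$ [20].

**(F3)** For $a\ge d$, the singular values of an $a\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [21].

## III. Private Mean Estimation with Short Conversations

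### A. Lower Bound

**Theorem 1.** *Let $\epsilon\in(0,\infty]$ and $N_*=\min\{N,8n\}$. For every $m\ge1$ and $\eta\in(0,1)$,*
$$R_{K,\epsilon}\ge\tau^2\left(\frac{(1-\eta)d}{K+C\eta^{-2}\log((2+N_*)/\eta)}-1\right).$$

The proof draws a random center far from the origin. It then perturbs each user's input by at most $\tau$ so that her behavior is almost independent of the center. The perturbations are chosen so that the mean stays correlated with the center.

**Remark 1** (Scope)**.** The case $\epsilon=\infty$ covers $(\epsilon,\delta)$-LDP. The hard inputs are independent given the center, but not identically distributed, so the theorem makes no claim about i.i.d. users. It also does not constrain protocols with long conversations, such as that of [1].

### B. Algorithms

Let $\epsilon\le1$. Each user computes $k$ bounded features of her average and sends one symbol.

> **Algorithm 1** $\mathsf{Report}(\phi)$, for $\phi\in[-1,1]^k$
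>
> 1. The user sends $z=j\in[k]$ with probability $\frac1{2k}(1+\frac\epsilon3\phi_j)$, and $z=0$ otherwise.
> 2. The server sets $\hat\phi_j=\frac3\epsilon(2k\mathbb 1\{z=j\}-1)$.

The probability of each symbol, including $0$, varies by a factor of at most $\frac{1+\epsilon/3}{1-\epsilon/3}\le e^\epsilon$. Hence all our algorithms are user-level $\epsilon$-LDP. Moreover $\mathbb E\hat\phi=\phi$. Since $\Pr(z=j)\le\frac2{3k}$ for $j\in[k]$, any vectors $a_j$ satisfy
$$\mathbb E\Big\|\sum_ja_j(\hat\phi_j-\phi_j)\Big\|^2\le\frac{24k}{\epsilon^2}\sum_j\|a_j\|^2.\tag{1}$$

The range estimator uses $k\le d$ features and scales $\rho,r>0$. Let $\mathrm{sq}$ have period $8\rho$, with value $1$ on $[0,4\rho)$ and $-1$ on $[4\rho,8\rho)$. User $i$ has fixed orthonormal vectors $w_{ij}$, fixed offsets $o_{ij}$, and features
$$\phi_{ij}(y)=\mathrm{sq}(\langle w_{ij},y\rangle+o_{ij}).$$
Let $J_{uv}$ be the set of pairs $(i,j)$ for which $\phi_{ij}(u)\ne\phi_{ij}(v)$ and both arguments of $\mathrm{sq}$ are farther than $\rho$ from $4\rho\mathbb Z$. Fix a grid $\mathcal N\subset\mathcal X$ that is a $\tau$-net and has at most $e^{d\Lambda}$ points.

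> **Algorithm 2** $\mathsf{Range}$
>
> 1. User $i$ sends $z_i\leftarrow\mathsf{Report}(\phi_{i1}(y_i),\dots,\phi_{ik}(y_i))$.
> 2. For $u,v\in\mathcal N$, compute $S_{uv}=\sum_{(i,j)\in J_{uv}}\phi_{ij}(u)\big(\mathbb 1\{z_i=j\}-\frac1{2k}\big)$.
> 3. **Return** a point $\hat y\in\mathcal N$ with $S_{\hat yv}>0$ for all $v\in\mathcal N$ satisfying $\|\hat y-v\|\ge r$. If there is none, return any point of $\mathcal N$.

For sharper estimates, a small group of users runs $\mathsf{Range}$ while the others report periodic features. The server decodes those reports using $\hat y$, which it never broadcasts.

**Theorem 2.** *Let $\epsilon\le1$. One-round protocols without shared randomness achieve the following bounds.*

*(a) If $N\ge C\Lambda$, then*
$$R_{K,\epsilon}\le C\tau^2\Big(1+\frac d{K+\log(N/\Lambda)}\Big).$$

*(b) If $k\le d$, $\eta\in(0,1)$, and $N\ge C(\Lambda/\eta+d/\eta^3)$, then*
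$$R_{K,\epsilon}\le\tau^2\Big(\frac{(1+\eta)d}{K-1}-1\Big).$$

*(c) If $K\ge Cd$ and $N\ge C\Lambda^2$, then*
$$R_{K,\epsilon}\le C\tau^2\Big(\frac{\log(K/d)}N+\frac{d^2\log^2(K/d)}{K^2}\Big).$$

**Corollary 1.** *Let $\epsilon\le1$. If $N\ge C\Lambda^2$ and $K+\log N\le d/C$, then*
$$R_{K,\epsilon}=\Theta\Big(\frac{\tau^2d}{K+\log N}\Big).$$
*If $d\to\infty$ with $N\ge d\Lambda$, $\log N=o(K)$, and $\limsup K/d<1$, then*
$$R_{K,\epsilon}=(1+o(1))\,\tau^2\Big(\frac dK-1\Big).$$

*Proof.* For the first claim, combine Theorem 1 at $\eta=1/2$ with Theorem 2(a). For the second, let $\eta\to0$ slowly in Theorems 1 and 2(b), noting that $\Lambda,K\to\infty$. ∎

**Remark 2** (Comparison and limits)**.** Taking $K=\lceil d\sqrt{N\log N}\rceil$ in (c) gives error $O(\tau^2d\log N/(n\epsilon^2))$. This improves the bound of [1, Theorem 2], with pure LDP and one round. We do not know whether (c) is tight. Our range features are chosen by the probabilistic method, and their decoder takes exponential time.

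### C. Kashin's Representation

In [1, Section III-B], Kashin's representation is proposed as a way to turn $\ell_2$ radius $\tau$ into $\ell_\infty$ radius $O(\tau/\sqrt d)$. It does so around the origin. However, no fixed encoding of its kind does so around every center.

**Theorem 3.** *Let $\mathsf E:\mathcal X\to\mathbb R^\ell$ be measurable and have a 1-Lipschitz left inverse. Suppose $\|\mathsf E(y)-\mathsf E(y')\|_\infty\le\alpha$ whenever $\|y-y'\|\le\tau$. Then $\alpha\ge\frac\tau2\sqrt{d/\ell}$.*

Kashin's representation has $\ell=O(d)$ and a decoder of operator norm one. Hence $\alpha=\Omega(\tau)$, as for the identity map. This does not affect its use on i.i.d. samples of bounded norm. The proof is in Appendix C.

## IV. Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.* Let
$$\Omega=\{x:\|x\|\le2\sqrt d,\ \|x\|_\infty\le\sqrt{2\log(8d)}\}.$$
By Markov's inequality and a union bound, $\Omega$ has Gaussian measure at least $1/2$. Let $\mu$ be standard Gaussian conditioned on $\Omega$. Then $\mathbb E\mu=0$ and $\mathbb E\|\mu\|^2\le d$. The following lemma is proved in Appendix A.

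**Lemma 1** (Hiding)**.** *Let $K\le d$ and $0<t\le\sqrt d/2$. Let $p$ be any map from $[0,2\sqrt d]\times S^{d-1}$ to an affine space of dimension at most $k$. There is a finitely valued random pair $(M,u)$, jointly distributed with $\mu$, such that $\mathbb E[p(M,u)\mid\mu]$ is almost surely constant and, with probability at least $1-6e^{-t^2/8}$,*
$$\|\mu-Mu\|\le\sqrt K+t,\qquad|\langle u,\mu\rangle-M|\le t,\qquad\|\mu\|\ge\sqrt d-t.\tag{2}$$

**Parameters.** Put
$$\xi=\frac\eta{13},\qquad\beta=\frac{\xi^2}{1+N_*},\qquad t=\sqrt{8\log(6/\beta)},\qquad H=K+\frac{9t^2}{\xi^2}.$$
It suffices to prove $R_{K,\epsilon}\ge\tau^2((1-13\xi)d/H-1)$. We may assume $H<(1-13\xi)d$, so $K<d$ and $t\le\xi\sqrt d$. Define
$$D=(\sqrt d-t)^2,\qquad q=(\sqrt K+t)^2,\qquad Q=(\sqrt K+3t)^2.$$
Then $D\ge(1-2\xi)d$ and $q\le Q\le(1+\xi)H\le(1-12\xi)d$. Thus $x_0:=\sqrt{D-q}\ge\sqrt{10\xi d}>t$. Finally, set
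$$a=t+q/x_0,\qquad r=\sqrt{QD}/x_0\ge\sqrt Q,\qquad s=\tau/r\le\tau.$$

**Geometry.** Suppose (2) holds. Let $v=(M+a)u$ and $x=\langle u,\mu\rangle$. The component of $\mu$ orthogonal to $u$ has squared norm at most $q$, so $x^2\ge x_0^2$. Since $x\ge M-t>-x_0$, we have $x\ge x_0$. Therefore
$$\langle v,\mu\rangle\ge(x-t+a)x\ge(x_0+q/x_0)x_0=D,\tag{3}$$
$$\|v-\mu\|\le\sqrt{(q/x_0+2t)^2+q}\le\frac{\sqrt{qD}}{x_0}+2t\le r.\tag{4}$$

**Hard inputs.** Fix a protocol with finite worst-case error $\mathcal E$. A user with input $y$ holds $m$ copies of $y$. Let $p_i(z_i\mid y)$ be the probability that she answers as in $z_i$ when she receives the messages in $z_i$. Given $\omega$, the conversations have probability
$$g(\omega,z)\prod_ip_i(z_i\mid y_i),\tag{5}$$
where $g$ indicates consistency with the server's program. Fix the other inputs and sum (5) over $z$. The result is $1$, so the vectors $p_i(\cdot\mid y)$ lie in an affine space of dimension at most $k$.

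For each user, apply Lemma 1 to
$$(M,u)\mapsto p_i\big(\cdot\mid\Pi_{\mathcal X}(s(M+a)u)\big),$$
where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. Draw the resulting pairs $(M_i,u_i)$ independently given $\mu$. The *ideal* input is $\tilde y_i=\Pi_{\mathcal X}(s(M_i+a)u_i)$. The *real* input $y_i$ equals $\tilde y_i$ if (2) holds for user $i$, and equals $y_0:=s\mu$ otherwise.

Our assumption on $B$ places the ball of radius $\tau$ around $y_0$ inside $\mathcal X$. By (4), the projection is inactive when (2) holds, and the real dataset is always $\tau$-concentrated. Together with (3), this gives
$$\mathbb E\langle\bar y,\mu\rangle\ge s(1-\beta)D\ge s(1-3\xi)d,\qquad(\mathbb E\|\bar y\|^2)^{1/2}\le s\sqrt d+\tau.\tag{6}$$

**What the server learns.** Let $Z$ and $\tilde Z$ be the real and ideal views. By (5) and Lemma 1, the law $\tilde P$ of $\tilde Z$ given $\mu$ does not depend on $\mu$. Let $f(Z)=\mathbb E[\mu\mid Z]$, with $f$ taking values in $\Omega$. We claim that
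$$\mathbb E\|f(Z)\|^2\le\beta dN_*\le\xi^2d.\tag{7}$$

First, the two executions can be coupled to agree with probability at least $1-n\beta$. Hence
$$\mathbb E\|f(Z)\|^2=\mathbb E\langle f(Z)-f(\tilde Z),\mu\rangle\le8dn\beta.$$

Now let $\epsilon<\infty$. Let $P_\mu$ be the law of $Z$ given $\mu$, and let $P^i_\mu$ be the law when only user $i$ has her ideal input. After averaging the inputs, (5) gives $dP_\mu/d\tilde P=\prod_idP_\mu/dP_\mu^i$. Thus
$$\mathrm{KL}(P_\mu\|\tilde P)=\sum_i\mathrm{KL}(P_\mu\|P^i_\mu)\le\frac{\epsilon^2}2\sum_i\Pr(y_i\ne\tilde y_i\mid\mu),$$
by joint convexity and (F2). It follows that $I(\mu;Z)\le n\beta\epsilon^2/2$.

Apply the Donsker–Varadhan inequality with the test function $\langle f(Z),\cdot\rangle$. By (F1), the posterior of $\mu$ has divergence at least $\|f(Z)\|^2/2$ from the prior. Therefore $\mathbb E\|f(Z)\|^2\le2I(\mu;Z)\le\beta dN$, proving (7).

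**Bounding the error.** The vector $\mu-f(Z)$ is orthogonal in $L^2$ to $\hat x$ and has second moment at most $d$. By Cauchy–Schwarz, (6), and (7),
$$\sqrt{d\mathcal E}\ge\mathbb E\langle\bar y,\mu-f(Z)\rangle\ge s(1-4\xi)d-\xi\tau\sqrt d.$$
Since $Q\le\min\{r^2,d\}$, we get $\sqrt{\mathcal E}/\tau\ge\sqrt d/r-5\xi\sqrt{d/Q}$. Also $d/r^2\ge(D-Q)/Q$. Using $(x-x')_+^2\ge x^2-2xx'$ for $x,x'\ge0$, we conclude that
$$\frac{\mathcal E}{\tau^2}\ge\frac d{r^2}-\frac{10\xi d}Q\ge\frac{(1-12\xi)d}Q-1\ge\frac{(1-13\xi)d}H-1.\qquad∎$$

*Proof of Theorem 2.* The following lemma is proved in Appendix B.

**Lemma 2** (Range)**.** *Suppose $n_0$ users run $\mathsf{Range}$ with $\min\{k,d\}$ features, and $N_0:=n_0\epsilon^2/d\ge C\Lambda$. Its parameters can be fixed so that, on every $\tau$-concentrated dataset,*
$$\|\hat y-y_0\|^2\le C\tau^2\Big(1+\frac d{k+\log(N_0/\Lambda)}\Big)$$
*with probability at least $1-\tau^2/(4B^2dN_0^2)$.*

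We project every final estimate onto $\mathcal X$. This cannot increase its error, and a failure of $\mathsf{Range}$ then contributes at most $\tau^2/N_0^2$. In (b) and (c) we condition on a successful $\hat y$, which is independent of the other users' messages.

**Part (a).** Take $n_0=n$ and output $\hat y$. The bound follows from $\|\bar y-y_0\|\le\tau$.

**Part (b).** Let $L=\lceil16/\eta\rceil$, and let $n_1$ be the largest multiple of $dL$ not exceeding $(1-1/L)n$. Since $n\ge dN\ge dL^2$, the remainder $n_0=n-n_1$ lies in $[n/L,2n/L]$. These $n_0$ users run $\mathsf{Range}$. On success, $\|y_i-\hat y\|<W:=C\tau\sqrt{d/k}$ for all $i$.

Divide the other users equally among types $(a,l)\in\mathbb Z_d\times[L]$. Let $\mathrm{saw}$ reduce a number modulo $2WL$ into $[-WL,WL)$. A user of type $(a,l)$ reports the features
$$\phi_{ij}(y)=\frac{\mathrm{saw}(y(j)+2Wl)}{WL},\qquad j=a+1,\dots,a+k\pmod d.$$
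For each $j$, exactly one value of $l$ gives a jump in $(\hat y(j)-W,\hat y(j)+W]$. Let $I_j$ contain the users who measure coordinate $j$ with any other value of $l$. Then $|I_j|=\theta n$, where
$$\theta=\frac{n_1}n\cdot\frac kd\Big(1-\frac1L\Big),\qquad\frac1\theta\le\Big(1+\frac\eta4\Big)\frac dk.$$
The server outputs
$$\hat x(j)=\hat y(j)+\frac{WL}{\theta n}\sum_{i\in I_j}\big(\hat\phi_{ij}-\phi_{ij}(\hat y)\big).$$

Its expectation is the average of $y_i(j)$ over $I_j$. The weights $\mathbb 1\{i\in I_j\}/(\theta n)-1/n$ sum to zero, and their squares sum to $(1/\theta-1)/n$. By Cauchy–Schwarz, the squared bias is at most
$$\frac{1/\theta-1}n\sum_{i,j}\big(y_i(j)-y_0(j)\big)^2\le\tau^2\Big(\frac1\theta-1\Big).$$
By (1), the variance is at most
$$\frac{24k^2W^2L^2}{\epsilon^2\theta^2n}=O\Big(\frac{\tau^2d}k\cdot\frac{dL^2}N\Big)\le\frac\eta4\cdot\frac{\tau^2d}k.$$
The failure term is at most $\eta\tau^2/4$. Adding the three terms proves (b).

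**Part (c).** Let $n_0=\lceil n/\sqrt N\rceil$ users run $\mathsf{Range}$. On success, $\|y_i-\hat y\|\le W:=C\tau$ for all $i$. The failure term is at most $\tau^2/N$. Omitting these users changes the mean by at most $2\tau n_0/n=O(\tau/\sqrt N)$.

Put $\ell=\lfloor k/2\rfloor$ and $\Gamma=C\sqrt{\log(\ell/d)}$. By (F3) and a union bound over $\binom\ell d\le(e\ell/d)^d$ sets of rows, there is a matrix $G\in\mathbb R^{\ell\times d}$, with rows $g_j$, such that:

- its smallest singular value is at least $\sqrt\ell/2$;
- every submatrix of at most $d$ rows has operator norm at most $\Gamma\sqrt d$.

Let $A=\Gamma W$. Each remaining user reports the $2\ell$ features
$$\frac1{4A}\operatorname{dist}(\langle g_j,y\rangle+o,\,8A\mathbb Z),\qquad j\in[\ell],\ o\in\{0,2A\}.$$
For each $j$, one offset puts $\langle g_j,\hat y\rangle+o$ at distance at least $A$ from the set of kinks $4A\mathbb Z$. Call that feature $\phi_j$, and let $\sigma_j=\pm1$ be the slope of the distance function there. Define
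$$e_i(j)=4A\sigma_j\big(\hat\phi_{ij}-\phi_j(\hat y)\big).$$
The server outputs $\hat y$ plus the average of the vectors $G^+e_i$, where $G^+=(G^TG)^{-1}G^T$.

Write $\Delta_i=y_i-\hat y$ and $\mathbb Ee_i=G\Delta_i+b_i$. We have $b_i(j)=0$ when $|\langle g_j,\Delta_i\rangle|\le A$, and always $|b_i(j)|\le2|\langle g_j,\Delta_i\rangle|$. By the submatrix bound, fewer than $d$ of these inner products exceed $A$ in absolute value. Hence $b_i$ has fewer than $d$ nonzero entries and $\|b_i\|\le2\Gamma W\sqrt d$. Using that bound again,
$$\|G^+b_i\|\le\frac4\ell\,\Gamma\sqrt d\,\|b_i\|\le\frac{8d\Gamma^2W}\ell.$$
Finally, $\|G^+\|_F^2\le4d/\ell$, so (1) bounds the variance by $O(A^2d/(n\epsilon^2))=O(\tau^2\Gamma^2/N)$. This proves (c). ∎

## Appendix A: Proof of Lemma 1

Let $\delta=e^{-t^2/8}$. For a convex cell $A\subset\Omega$ of positive volume, let $b_A$ and $\Sigma_A$ be the mean and covariance of $\mu$ given $A$.

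**Bisection.** Let $\lambda:\Omega\to\mathbb R^k$ be bounded and measurable, with $\mathbb E\lambda(\mu)=0$. We construct a finite convex partition of $\Omega$, up to null sets, with two properties:

- $\mathbb E[\lambda(\mu)\mid A]=0$ on every cell;
- the cells with $\operatorname{tr}\Sigma_A>K$ have total probability at most $\delta$.

Suppose $A$ has the first property. Let $V$ be spanned by the top $k+1$ eigenvectors of $\Sigma_A$, and let $\zeta_A$ be the $(k+1)$-st largest eigenvalue. For a unit vector $w\in V$, put $T=\langle w,\mu-b_A\rangle$. The map
$$w\mapsto\mathbb E[\lambda(\mu)\mathbb 1\{T>0\}\mid A]$$
is continuous and odd from a $k$-sphere to $\mathbb R^k$. By the Borsuk–Ulam theorem it has a zero. Cut $A$ along the corresponding hyperplane $T=0$. Both halves have positive volume and inherit the first property.

By the law of total variance and $|T|\le4\sqrt d$, the cut reduces the average covariance trace within $A$ by at least
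$$\big(\mathbb E[|T|\mid A]\big)^2\ge\frac{(\mathbb E[T^2\mid A])^2}{16d}\ge\frac{\zeta_A^2}{16d}.$$
Start from $\Omega$ and cut every cell in each generation. The total reduction is at most $d$, so $\mathbb E\zeta_A^2\to0$, where $A$ is the cell containing $\mu$. By (F1), $\operatorname{tr}\Sigma_A\le k+d\zeta_A$. Markov's inequality gives the second property after finitely many generations.

**Admissible kernels.** Fix a finite set $Y$ of pairs $(M,u)$, dense enough that rounding to $Y$ changes the first two left sides of (2) by at most $t/2$ for all $\mu\in\Omega$. Let $\mathcal K$ be the set of probability kernels from $\Omega$ to $Y$ under which (2) holds with probability at least $1-6\delta$. It is convex, closed, and bounded in $L^2(\Omega;\mathbb R^Y)$, and hence weakly compact.

Given $\lambda$, define a kernel $\kappa_\lambda$ as follows. On each cell $A$ of its partition, write $b_A=Mu$, choosing any $u$ if $b_A=0$, and round this pair to $Y$. If $\operatorname{tr}\Sigma_A\le K$, then (F1) gives
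$$\Pr(\|\mu-b_A\|>\sqrt K+t/2\mid A)\le\delta,\qquad\Pr(|\langle u,\mu-b_A\rangle|>t/2\mid A)\le2\delta.$$
The remaining cells have probability at most $\delta$. The last condition of (2) fails with probability at most $2\delta$. This follows from $(\sqrt d-t)^2\le d-\frac32t\sqrt d$, the standard bound $\Pr(\chi_d^2\le d-2\sqrt{dx})\le e^{-x}$, and the fact that $\Omega$ has Gaussian measure at least $1/2$. Hence $\kappa_\lambda\in\mathcal K$. In particular, $\mathcal K$ is nonempty.

**Duality.** Regard $p$ as $\mathbb R^k$-valued, and put
$$\Phi\kappa=\mathbb E_\kappa[p(M,u)\mid\mu]-\mathbb E_\kappa p(M,u).$$
This is a bounded linear function of $\kappa$. Choose $\kappa^*\in\mathcal K$ minimizing $\|\Phi\kappa\|_{L^2}$, and set $\lambda=\Phi\kappa^*$. This function is bounded and has mean zero. First-order optimality gives
$$\|\lambda\|_{L^2}^2\le\langle\lambda,\Phi\kappa_\lambda\rangle_{L^2}.$$
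The right side vanishes, because on each cell $\Phi\kappa_\lambda$ is constant and $\lambda$ has mean zero. Thus $\lambda=0$, and $\kappa^*$ is the required kernel. ∎

## Appendix B: Proof of Lemma 2

We may assume $k\le d$. For $h\in[1,d/4]$, put $\pi_0=2^{-8}e^{-4h}$ and $r=3\rho\sqrt{d/h}$. Use whichever of the following choices gives the smaller $r$:

- $h=1$ and $\rho=4\tau/\sqrt{\pi_0k}$;
- $h=\min\{d/4,\frac18\log(N_0/\Lambda)\}$ and $\rho=3\tau$.

Then $(r+\tau)^2$ obeys the bound in the lemma. Both choices satisfy
$$\lfloor4\tau^2/\rho^2\rfloor\le\pi_0k/4,\qquad\pi_0N_0\ge2^{-8}\sqrt{N_0\Lambda}.\tag{8}$$

**Choosing the features.** Independently for each user, draw a uniform orthonormal $k$-frame and uniform offsets in $[0,8\rho)$. Fix $u,v\in\mathcal N$ with $\|u-v\|\ge r$, and let $T=\langle w_{ij},v-u\rangle$.

Write $w_{ij}=g/\|g\|$ with $g$ standard Gaussian, taking the first axis along $v-u$. The event $|g_1|\ge2\sqrt h$ has probability at least $\frac14e^{-4h}$. The independent event $\sum_{l\ge2}g_l^2\le2d$ has probability at least $\frac12$. Together they imply $|T|\ge r\sqrt{h/d}=3\rho$.

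The density of $|T|$ is nonincreasing, so at least a quarter of its mass above $3\rho$ lies in $[3\rho,5\rho]+8\rho\mathbb Z$. For such $T$, at least a quarter of the offsets give $(i,j)\in J_{uv}$. Therefore $\Pr((i,j)\in J_{uv})\ge2\pi_0$.

Apply a Chernoff bound to the independent per-user fractions of such indices. It gives
$$\Pr(|J_{uv}|<\pi_0n_0k)\le e^{-\pi_0n_0/4}.$$
By (8), $\pi_0n_0\ge\pi_0dN_0>8d\Lambda$. A union bound lets us fix features with $|J_{uv}|\ge\pi_0n_0k$ for all such $u,v$.

**Decoding.** Let $u\in\mathcal N$ be nearest to $y_0$, so $\|y_i-u\|\le2\tau$. By orthonormality, each user has at most $\lfloor4\tau^2/\rho^2\rfloor$ indices with $|\langle w_{ij},y_i-u\rangle|>\rho$. Fix $v\in\mathcal N$ with $\|u-v\|\ge r$. By (8), at least three quarters of the pairs in $J_{uv}$ have $\phi_{ij}(y_i)=\phi_{ij}(u)$. Hence
$$\mathbb ES_{uv}\ge\frac{\epsilon|J_{uv}|}{12k},\qquad\operatorname{Var}S_{uv}\le\frac{2|J_{uv}|}{3k}.$$
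Each user's centered contribution has absolute value at most $2$. Bernstein's inequality gives
$$\Pr(S_{uv}\le0)\le\exp\Big(-\frac{\epsilon^2|J_{uv}|}{288k}\Big)\le e^{-\pi_0dN_0/288}.$$
By (8) and $N_0\ge C\Lambda$, the sum over $v$ is at most $e^{-2\Lambda}N_0^{-2}\le\tau^2/(4B^2dN_0^2)$.

Outside this event, $u$ passes the test in Algorithm 2. No $v$ with $\|u-v\|\ge r$ passes it, because $S_{vu}=-S_{uv}$. Thus $\|\hat y-y_0\|\le r+\tau$. ∎

## Appendix C: Proof of Theorem 3

Subdividing a segment gives $|\mathsf E_j(y)-\mathsf E_j(y')|\le\alpha(1+\|y-y'\|/\tau)$. Hence
$$f_j(y)=\inf_{y'\in\mathcal X}\{\mathsf E_j(y')+\alpha\|y-y'\|/\tau\}$$
is $(\alpha/\tau)$-Lipschitz and satisfies $0\le\mathsf E_j-f_j\le\alpha$.

Let $X$ be uniform on $[-\tau,\tau]^d$. The Poincaré inequality on this cube gives $\operatorname{Var}f_j(X)\le(2\alpha/\pi)^2$. Therefore
$$\operatorname{Var}\mathsf E_j(X)\le\Big(\frac2\pi+\frac12\Big)^2\alpha^2\le\frac43\alpha^2.$$
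The 1-Lipschitz left inverse cannot increase total variance, and $X$ has total variance $d\tau^2/3$. Thus $d\tau^2/3\le4\ell\alpha^2/3$, which is the claim. ∎
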